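\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\eps}{\varepsilon}

\title[Computable rates in nonconvex flexible regularization]{Nonconvex flexible sparsity regularization: Which convergence rates can be computed?}
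\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Global minimizers of Tikhonov functionals with the flexible penalty $\sum_k|x_k|^{p_k}$, $0<p_k\le1$, converge at the best possible rate. For monotone exponents bounded away from zero, we determine when this rate can be reached with an effort polynomial in the reciprocal noise level, allowing unlimited training for the given operator. If $\ell^{p_k}=\ell^1$, a monotone reweighting scheme with coefficient-dependent smoothing is order optimal for every operator and every starting point. In all other cases there is a compact injective operator for which no polynomial method is order optimal. H\"older rates survive precisely when $p_k\to1$. Otherwise there is an operator for which the minimizers converge at a H\"older rate, while no polynomial method attains any H\"older rate. The two negative results are conditional. The first assumes that the $r$-XOR problem is hard, and the second that some injective function, such as the multiplication of primes, is hard to invert.
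\end{abstract}
\maketitle

\section{Introduction}

We ask whether the accuracy that nonconvex sparsity penalties promise for ill-posed problems can be delivered by an algorithm. Regularization with $\ell^p$ penalties became a standard tool after \cite{DDD}. For $p\in(0,1)$, convergence and error estimates were obtained in \cite{Zarzer,BL,Grasmair}, and order optimal rates for weighted $\ell^1$ penalties can be found in \cite{MH}. Lorenz and Resmerita \cite{LR} let the exponent depend on the coefficient. Ghilli, Lorenz and Resmerita \cite{GLR} went on to general flexible penalties
\[
\phi(x)=\sum_{k\in\NN}\phi_k(|x_k|)
\]
with concave $\phi_k$, the main example being $\phi_k(t)=t^{p_k}$.

Our starting point is \cite{GLR}. Its regularization theory is about global minimizers, whereas its monotone algorithm is shown to have stationary cluster points. The experiments there suggest that the algorithm behaves globally. The choice of the penalty is left open, with learning proposed as a way forward. One would therefore like to know for which flexible penalties the error of the global minimizers can be matched by this algorithm, or by any other, learned or not.

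We answer this for all monotone sequences $(p_k)\subset(0,1]$ with $\inf_kp_k>0$. Call a method polynomial if it uses $\delta^{-O(1)}$ bit operations at noise level $\delta$. It may depend on the operator and on $\delta$ in an arbitrary way, so that training is free of charge. There are three regimes.
\begin{enumerate}
\item If $(1-p_k)\log k$ is bounded, which means that $\ell^{p_k}=\ell^1$, then every operator admits an order optimal polynomial method. The scheme of \cite{GLR} is order optimal from every starting point, once its smoothing parameter is made coefficient-dependent.
\item If $p_k\to1$ but $\ell^{p_k}\ne\ell^1$, then polynomial methods lose at most a factor $\delta^{-o(1)}$. However, for every $a\in(0,1)$ there is a compact injective operator for which the minimizers have error $O(\delta^a)$ and no polynomial method does.
\item If $\lim_kp_k<1$, then there is a compact injective operator for which the minimizers converge at a H\"older rate and no polynomial method attains any H\"older rate.
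\end{enumerate}
The third case contains every fixed exponent $p<1$. It says that a problem can be mildly ill-posed as far as stability is concerned, and yet behave like a severely ill-posed one for all feasible methods. The border of the first case is the condition of Nakano and Simons \cite{Nakano,Simons}, which appears in \cite{LR} as a property of the sequence space. The lower bounds in (2) and (3) rest on complexity hypotheses stated in Section \ref{sec:hard}. An unconditional proof would separate NP from P/poly.

Minimizing least squares functionals with concave penalties is known to be strongly NP-hard \cite{CGWY,CGWWYY}. Strong inapproximability results hold for sparse vectors in subspaces \cite{BGLR,HS}. In these results the matrix is part of the input, and the quantity to be approximated is an objective value. They leave open whether some other procedure reconstructs equally well. Closer to our question is \cite{ZWJ}, which gives a gap in the prediction error for a fixed design, for estimators that must return sparse vectors. Cryptographic assumptions were used for sparse regression in \cite{GVV} and for posterior sampling in \cite{GJPPX}. Barriers caused by inexact input are studied in \cite{BHV}. We know of no earlier result that separates computable from optimal convergence rates under such penalties for one operator, or that locates the border within the flexible scale.

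The main tool is a null space inequality for tables of signed weights. Such tables go back to \cite{DKRS}. Related reductions use maps with few collisions on small sets \cite{LLL}, and Hair and Sahai \cite{HS} combine both ideas to obtain polynomial gaps for the number of nonzero entries. Here we need an $\ell^1$ estimate that tolerates small entries and holds for a fixed operator. We prove it from scratch, using hash trees \cite{Merkle}, the $\ell^1$ isometry property of expanders \cite{BGIKS}, and an elementary case of Dor's complementation theorem \cite{Dor}.

Section \ref{sec:setting} introduces order optimality and polynomial methods. Section \ref{sec:monotone} treats the monotone algorithm, and Section \ref{sec:tables} contains the null space inequality. The operators of cases (2) and (3) are constructed in Section \ref{sec:hard}.

\section{Order optimal regularization with flexible functionals}\label{sec:setting}

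We make two assumptions on the penalty.

(A1) Each $\phi_k:[0,\infty)\to[0,\infty)$ is continuous, increasing and concave, is continuously differentiable on $(0,\infty)$, and satisfies $\phi_k(0)=0$, $\phi_k(1)=1$.

(A2) There is $q\in(0,1]$ such that $t\phi_k'(t)\ge q\phi_k(t)$ for all $t>0$ and all $k$.

For $\phi_k(t)=t^{p_k}$ one can take $q=\inf_kp_k$. The assumptions imply that $\phi$ is subadditive, that $\phi_k(t)/t$ is nonincreasing, and that
\begin{equation}\label{scaling}
\lambda\phi_k(t)\le\phi_k(\lambda t)\le\lambda^q\phi_k(t),\qquad0\le\lambda\le1.
\end{equation}
We write $\ell^{\phi_k}=\{x:\phi(x)<\infty\}$. The prior information is that the solution belongs to
\[
\cB=\{x:\phi(x)\le1\},
\]
a subset of the unit ball of $\ell^1$.

Fix $\sigma>0$. Errors are measured in the Hilbert space $X$ with the norm
\[
\norm{x}_X^2=\sum_kk^{-2\sigma}x_k^2 .
\]
The weights make $\cB$ compact, so that uniform rates are possible for compact operators. After the substitution $u_k=k^{-\sigma}x_k$, this is the usual setting of an $\ell^2$ error and a penalty with Besov type weights. By an \emph{operator} we mean a linear map $A:X\to Y$ into a Hilbert space with $\norm{A}\le1$. It is in particular bounded on $\ell^2$.

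For $\delta\in(0,1]$, the best possible worst case error is
\[
E(\delta)=\inf_{R:Y\to X}\ \sup\big\{\norm{R(y)-x^\dagger}_X:\ x^\dagger\in\cB,\ \norm{Ax^\dagger-y}\le\delta\big\}.
\]
A method is \emph{order optimal} if its worst case error is $O(E(\delta))$ as $\delta\to0$. The next estimate is the classical two point argument, cf.\ \cite{EHN}.

\begin{lemma}\label{twopoint}
If $K\ge1$, $\phi(h)\le K$ and $\norm{Ah}\le K\delta$, then $\norm{h}_X\le K^{1/q}E(\delta)$. Moreover, $E(\delta)\ge\delta$.
\end{lemma}

\begin{proof}
By \eqref{scaling}, both vectors $\pm K^{-1/q}h$ lie in $\cB$, and both are consistent with $y=0$. For the second claim take $K=1$ and $h=(\delta,0,0,\dots)$.
\end{proof}

The Tikhonov functional
\begin{equation}\label{tikh}
\tfrac12\norm{Ax-y}^2+\alpha\phi(x),\qquad\alpha=\delta^2,
\end{equation}
has a global minimizer $x_\alpha$, see \cite[Section 2]{GLR}. Comparison with $x^\dagger$ gives $\phi(x_\alpha)\le3/2$ and $\norm{Ax_\alpha-y}\le\sqrt3\,\delta$. Lemma \ref{twopoint} with $h=x_\alpha-x^\dagger$ and $K=3$ yields the following.

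\begin{corollary}\label{tikhopt}
The global minimizers of \eqref{tikh} are order optimal for every operator.
\end{corollary}

We now specify what a computation is.

\begin{definition}
A \emph{method of size $S$} consists of at most $S$ unit vectors $\psi_i\in Y$ and a Boolean circuit with at most $S$ gates of fan-in two. The circuit receives numbers with $S$ binary places that are within $2^{-S}$ of $\langle y,\psi_i\rangle$. It returns, in binary, finitely many coefficients of the reconstruction, the others being zero. Its \emph{error} at noise level $\delta$ is the supremum of the $X$-error over all $x^\dagger\in\cB$, all $y$ with $\norm{Ax^\dagger-y}\le\delta$, and all admissible roundings. A \emph{polynomial method} provides for each $\delta\in(0,1/2]$ a method of size at most $\delta^{-M}$, where $M$ does not depend on $\delta$.
\end{definition}

Nothing is required about how the vectors and the circuit are found. The definition thus covers trained networks and iterations with learned penalties, as long as they perform polynomially many bit operations on the data.

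Convex programming gives a first upper bound, in terms of
\[
\Gamma_N=\max\{\phi(h):h\in\R^N,\ \norm{h}_1\le1\}\ge1 .
\]

\begin{proposition}\label{convex}
Every operator admits a polynomial method whose error is at most $2(5\Gamma_N)^{1/q}E(\delta)$, where $N=\lceil\delta^{-1/\sigma}\rceil$.
\end{proposition}

\begin{proof}
Let $v$ consist of the first $N$ coefficients of $x^\dagger$. Then
\begin{equation}\label{trunc}
\norm{v}_1\le1,\qquad\norm{v-x^\dagger}_X\le\delta,\qquad\norm{Av-y}\le2\delta .
\end{equation}
Let $(\psi_i)$ be an orthonormal basis of $A\R^N$ and let $P$ be the projection onto this space. Store a rounded copy of the matrix of $A|_{\R^N}$. The convex conditions $\norm{x}_1\le2$ and $\norm{Ax-Py}\le3\delta$ hold at $v$ with room to spare. Hence the ellipsoid method finds a solution $x\in\R^N$ from rounded data in time polynomial in $N$ and $1/\delta$. We have $\phi(x-v)\le3\Gamma_N$ and $\norm{A(x-v)}\le5\delta$, and Lemma \ref{twopoint} completes the proof.
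\end{proof}

Two conditions on the slopes of $\phi_k$ near zero will decide whether the loss in Proposition \ref{convex} can be avoided.

(L) There are $\eps_k\in[k^{-2},1]$ with $\sum_k\eps_k<\infty$ and $G:=\sup_k\phi_k(\eps_k)/\eps_k<\infty$.

(S) For every $c>0$ one has $\displaystyle\limsup_{N\to\infty}\ \min_{N<k\le2N}N^c\phi_k(N^{-c})=\infty$.

The first one is a form of the classical criterion of \cite{Nakano,Simons}.

\begin{lemma}\label{nakano}
Condition (L) holds if and only if $\ell^{\phi_k}=\ell^1$. It implies that $(\Gamma_N)$ is bounded and that (S) fails.
\end{lemma}

\begin{proof}
One always has $\ell^{\phi_k}\subset\ell^1$. Under (L) we have $\phi_k(t)\le G(\eps_k+t)$, which gives the reverse inclusion and bounds $\Gamma_N$. Moreover, for large $N$ some $k\in(N,2N]$ has $\eps_k\le1/N$, and then $N\phi_k(1/N)\le G$.

Conversely, let $\ell^{\phi_k}=\ell^1$. For $j\in\NN$ let $t_{k,j}$ be the largest $t\in[0,1]$ with $\phi_k(t)\ge2^jt$, so that $\phi_k(t_{k,j})=2^jt_{k,j}\le1$. Suppose that $\sum_kt_{k,j}=\infty$ for all $j$. Then there are disjoint finite sets $I_j$ with $1\le\sum_{k\in I_j}2^jt_{k,j}\le2$. The sequence equal to $t_{k,j}$ on $I_j$ and to zero elsewhere lies in $\ell^1\setminus\ell^{\phi_k}$, a contradiction. So the sum is finite for some $j$, and $\eps_k=\max\{t_{k,j},k^{-2}\}$ satisfies (L).
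\end{proof}

\begin{remark}\label{examples}
Exactly one of (L) and (S) holds in each of the following cases.
\begin{enumerate}
\item Let $\phi_k(t)=t^{p_k}$ with monotone $(p_k)$. If $(1-p_k)\log k$ is bounded, then (L) holds with $\eps_k=k^{-2}$. Otherwise (S) holds. Indeed, the minimum in (S) equals $N^{c(1-p_{2N})}$ for nondecreasing exponents, while nonincreasing exponents then stay away from $1$ for large $k$. Note also that $p_k\to1$ implies $\Gamma_N=N^{o(1)}$, since $p_k\ge1-\eta$ for $k>k_0$ gives $\Gamma_N\le k_0+N^\eta$.
\item If all $\phi_k$ are equal, then (L) holds when their slope at zero is finite, and (S) holds when it is infinite. An example of the latter is $t\log(e+1/t)/\log(e+1)$.
\end{enumerate}
\end{remark}

\section{A monotone algorithm with flexible smoothing}\label{sec:monotone}

Assume (L). We use the numbers $\eps_k$ as smoothing parameters and put
\[
s_k(t)=\frac{\phi_k'(\max\{t,\eps_k\})}{\max\{t,\eps_k\}},\qquad\Psi_k(t)=\int_0^ts_k(u)\,u\,du,
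\]
\[
J_\eps(x)=\tfrac12\norm{Ax-y}^2+\alpha\sum_k\Psi_k(|x_k|).
\]
Starting from any $x^0\in\ell^1$, we iterate
\begin{equation}\label{iter}
x^{i+1}=\operatorname*{argmin}_{x\in\ell^2}\ \tfrac12\norm{Ax-y}^2+\frac\alpha2\sum_ks_k(|x^i_k|)\,x_k^2 .
\end{equation}
For powers the weights are $p_k/\max\{\eps_k,|x_k^i|\}^{2-p_k}$. This is the half-quadratic \cite{GR} scheme of \cite{GK,GLR}, with $\eps_k$ in place of a common $\eps$.

The proof below uses that the smoothed penalty has bounded slopes. Related properties give error estimates for stationary points in \cite{LW,OH}.

\begin{theorem}\label{monotone}
Let $\ell^{\phi_k}=\ell^1$ and $\alpha=\delta^2$. There is a constant $C$, depending only on $q$, $G$ and $\sum_k\eps_k$, such that for every operator, every $x^\dagger\in\cB$, every $y$ with $\norm{Ax^\dagger-y}\le\delta$ and every $x^0\in\ell^1$,
\[
\norm{x^i-x^\dagger}_X\le CE(\delta)\qquad\text{for all }i\ge C\delta^{-2/\sigma}\log\big(2+J_\eps(x^0)/\delta^2\big).
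\]
\end{theorem}

\begin{proof}
Each $s_k$ is nonincreasing. Together with (A2) and $\phi_k'(\eps_k)\le G$, this gives, for $t,u\ge0$,
\begin{gather}
\Psi_k(u)\le\Psi_k(t)+\tfrac12s_k(t)(u^2-t^2),\qquad\phi_k(t)-G\eps_k\le\Psi_k(t)\le\phi_k(t),\label{maj}\\
q\Psi_k(t)\le s_k(t)t^2\le2\Psi_k(t),\qquad s_k(t)t\le G,\qquad s_k(t)\le Gk^2.\label{weights}
\end{gather}
Let $x=x^i$ have $J_\eps(x)<\infty$ and write $s_k=s_k(|x_k|)$. By (A2) these weights are bounded away from zero, so \eqref{iter} has a unique solution. It minimizes
\[
Q(u)=\tfrac12\norm{Au-y}^2+\alpha\sum_k\Psi_k(|x_k|)+\frac\alpha2\sum_ks_k(u_k^2-x_k^2),
\]
and $J_\eps\le Q$ by \eqref{maj}. Take $N$ and $v$ as in \eqref{trunc}, and put $\theta=1/(GN^2)\le1$ and $u=(1-\theta)x+\theta v$. Then
\[
u_k^2-x_k^2\le-\theta x_k^2+2\theta|x_k||v_k|+\theta^2v_k^2 .
\]
Convexity of the data term and \eqref{weights} yield
\begin{align*}
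J_\eps(x^{i+1})\le Q(u)&\le\big(1-\tfrac{\theta q}2\big)J_\eps(x)+\theta\big(2\delta^2+\alpha G+\tfrac\alpha2\theta GN^2\big)\\
&\le\big(1-\tfrac{\theta q}2\big)J_\eps(x)+\theta(G+3)\delta^2 .
\end{align*}
Therefore $J_\eps(x^i)\le(1-\theta q/2)^iJ_\eps(x^0)+2(G+3)\delta^2/q$. For $i$ as in the statement this is at most $C'\delta^2$ with $C'=1+2(G+3)/q$. Then $\norm{Ax^i-y}\le\sqrt{2C'}\,\delta$, and $\phi(x^i)\le C'+G\sum_k\eps_k$ by \eqref{maj}. It remains to apply Lemma \ref{twopoint} to $x^i-x^\dagger$.
\end{proof}

\section{A null space inequality via hashing}\label{sec:tables}

This section is combinatorial and needs no hypothesis. We consider a signed measure on long words and a small family of its images, each living on words of length six. We show that if all these images are nearly sparse, then the measure can be imitated by a sparse one.

Fix $\kappa=2^d\ge4$, put $D=32\kappa$, and let $n\ge\kappa^8D^{2d}$ be an integer. Let $\Sigma$ be an alphabet with $n^8$ letters. A \emph{measure} is a real function on a finite set, and its \emph{atoms} are the points where it does not vanish. We write $f\mu$ for the image of $\mu$ under a map $f$, and
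\[
\norm{\mu}=\sum_w|\mu(w)|,\qquad[\mu]=\sum_w\min\{|\mu(w)|,1/n\}\le\norm{\mu}.
\]
Both quantities are subadditive and do not increase under images. Deleting the atoms of modulus at most $1/n$ gives a measure $\mu^\circ$ with at most $n[\mu]$ atoms and $\norm{\mu-\mu^\circ}\le[\mu]$.

A map or linear operator defined on one factor of a product acts on that factor only. This does not change its $\ell^1$ operator norm, and operators on different factors commute. The symbol $\EE$ denotes the average over a finite index set.

\begin{lemma}\label{hash}
There are maps $h_1,\dots,h_D:\Sigma^2\to\Sigma$ with the following property. For every nonempty $W\subset\Sigma^2$ with $|W|\le n^4$ there are maps $d_l:\Sigma\to W$ such that each $w\in W$ satisfies $d_l(h_l(w))=w$ for all but at most $8$ indices $l$.
\end{lemma}

\begin{proof}
Choose all values independently and uniformly. Fix a set $W$ of size $k\le n^4$ and reveal the $Dk$ values on $W$ one at a time. Each repeats an earlier value of the same map with conditional probability at most $n^{-4}$. So $8k$ or more repetitions occur with probability at most
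\[
\binom{Dk}{8k}n^{-32k}\le(eD/8)^{8k}n^{-32k}\le n^{-24k}.
\]
There are at most $n^{16k}$ such sets, and $\sum_kn^{-8k}<1$. Hence some choice satisfies $\sum_l|h_l(W)|\ge(D-8)|W|$ whenever $|W|\le n^4$. By Hall's theorem, we can assign to each $w\in W$ exactly $D-8$ of the pairs $(l,h_l(w))$, with no pair assigned twice. Let $d_l(c)$ be the element to which $(l,c)$ is assigned, and any element of $W$ if there is none.
\end{proof}

Regard the positions $1,\dots,\kappa$ as the leaves of a complete binary tree. We identify a node $v$ with its set of leaves and denote its children by $v',v''$. For a node of height $t$ and a \emph{seed} $i\in\{1,\dots,D\}^t$ we define $g_{v,i}:\Sigma^v\to\Sigma$. It is the identity at a leaf, and
\[
g_{v,(i,l)}=h_l(g_{v',i},g_{v'',i}).
\]

\begin{lemma}\label{inverse}
Let $(g_i)$ be the family $(h_l)_l$, or the family $(g_{v,i})_i$ of a node. Let $W$ be a subset of its domain with $|W|\le n^4$. Then there are linear maps $R_i:\R^\Sigma\to\R^W$ of norm at most $2$ such that every measure $\mu$ on a product $T\times W$ satisfies
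\[
\EE_iR_ig_i\mu=\mu,\qquad\norm{\mu}\le2\,\EE_i\norm{g_i\mu},\qquad[\mu]\le2\,\EE_i[g_i\mu].
\]
\end{lemma}

\begin{proof}
We may assume that $W$ is not empty. First we find maps $d_i:\Sigma\to W$ such that, for each $w\in W$, the equation $d_i(g_i(w))=w$ fails for at most a quarter of the indices. For $(h_l)$ the failing fraction is at most $8/D=1/(4\kappa)$. For a node of height $t$ it is at most $(2^t-1)/(4\kappa)$, by induction. Indeed, for each seed $i$ of the children apply Lemma \ref{hash} to the image of $W$ under $(g_{v',i},g_{v'',i})$. Then apply the decoders for the two projections of $W$, and replace results outside $W$ by a fixed element of $W$. The three failing fractions add up.

It follows that the operator $M\mu=\EE_id_ig_i\mu$ on $\R^W$ satisfies $\norm{M-\mathrm{Id}}\le1/2$. The maps $R_i=M^{-1}d_i$ give the first two claims. For the third, let $\mu_i$ be the part of $\mu$ on which $d_i$ fails. Then $[\mu]\le[d_ig_i\mu]+2[\mu_i]\le[g_i\mu]+2[\mu_i]$, and $\EE_i[\mu_i]\le[\mu]/4$.
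\end{proof}

Next we attach to every node $v$ a set $\cE_v$ of maps $\Sigma^\kappa\to\Sigma$, each of which compresses the letters outside $v$ into a single letter. At the root there is one constant map. Further down,
\[
\cE_{v'}=\{h_l(e,g_{v'',j}):e\in\cE_v,\text{ all }l,j\},\qquad\cE_{v''}=\{h_l(e,g_{v',i}):e\in\cE_v,\text{ all }l,i\}.
\]
Write $z_I$ for the restriction of a word to a set $I$ of positions. Let $\cF$ be the family of all maps
\[
(z_I,\ e,\ g_{v',i},\ g_{v'',j}):\Sigma^\kappa\to\Sigma^6,
\]
where $|I|=3$, $v$ is not a leaf, $e\in\cE_v$, and $i,j$ are arbitrary seeds. Let $\cP$ be the family $(g_{v',i})_i$ of the left child of the root. Its members depend only on the first half of the word. Since $|\cE_v|\le D^{d^2}$,
\begin{equation}\label{count}
|\cF|+|\cP|\le\exp(C\log^3\kappa)
\end{equation}
with an absolute constant $C$. Each of these maps is computed from the letters in $O(\kappa)$ steps, every step being a function of two earlier values.

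\begin{proposition}\label{lift}
Let $\nu$ be a measure on $\Sigma^\kappa$ with $[f\nu]\le\eta\le1$ for all $f\in\cF$. Let $|I|=3$, and let $v',v''$ be the children of the root. Then there is a measure $\nu_I$ on $\Sigma^\kappa$ with at most $n^2$ atoms such that
\[
\norm{(z_I,g_{v',i},g_{v'',j})(\nu_I-\nu)}\le\kappa^8\eta\qquad\text{for all seeds }i,j.
\]
\end{proposition}

\begin{proof}
Call $x\in\Sigma^I$ and $w\in\Sigma^v$ \emph{compatible} if they agree on $I\cap v$. We prove the following by induction on the height $t$ of a node $v$. For each $e\in\cE_v$ there is a measure $\nu_{v,e}$ on $\Sigma^I\times\Sigma\times\Sigma^v$ with at most $200^t\eta n$ atoms, all with compatible first and third components, such that
\begin{equation}\label{ind}
\norm{g_{v,i}\,\nu_{v,e}-(z_I,e,g_{v,i})\nu}\le200^t\eta\qquad\text{for all seeds }i.
\end{equation}

If $v$ is a leaf, then $(z_I,e,z_v)\nu$ is an image of some $f\nu$ with $f\in\cF$, and we take $\nu_{v,e}=((z_I,e,z_v)\nu)^\circ$.

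Now let $t\ge1$ and $e\in\cE_v$. Put $\zeta=200^{t-1}\eta$, $g_i'=g_{v',i}$, $g_j''=g_{v'',j}$ and
\[
\mu_{ij}=(z_I,e,g_i',g_j'')\nu .
\]

\emph{Step 1: recovering one half at a time.} Let $W_0\subset\Sigma^2$ collect the second and fourth components of the atoms of all $\mu_{ij}^\circ$. Then $|W_0|\le D^{2d}n\le n^4$. Let $R_l$ be the operators of Lemma \ref{inverse} for $(h_l)$ and $W_0$, and put
\[
\xi'_j=\EE_lR_l\,\nu_{v',\,h_l(e,g_j'')}.
\]
Here $R_l$ turns the middle letter into a pair, which we place in the second and fourth positions. So $\xi'_j$ is a measure on $\Sigma^I\times\Sigma\times\Sigma^{v'}\times\Sigma$. By induction, $g_i'\nu_{v',h_l(e,g_j'')}$ is within $\zeta$ of $h_l\mu_{ij}$, and thus within $\zeta+\eta$ of $h_l\mu^\circ_{ij}$. Since $\EE_lR_lh_l\mu_{ij}^\circ=\mu_{ij}^\circ$, we get
\[
\norm{g_i'\xi'_j-\mu_{ij}}\le2(\zeta+\eta)+\eta\le5\zeta .
\]
The atoms of $\xi'_j$ have compatible first and third components. The third components, taken over all $j$, form a set $W'\subset\Sigma^{v'}$ with $|W'|\le D^d\zeta n\le n^2$, because $\zeta\le200^d\le\kappa^8$.

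Exchanging the children gives measures $\xi''_i$ on $\Sigma^I\times\Sigma\times\Sigma\times W''$, where $W''\subset\Sigma^{v''}$ and $|W''|\le n^2$. Their atoms have compatible first and fourth components, and $\norm{g_j''\xi''_i-\mu_{ij}}\le5\zeta$. In particular,
\begin{equation}\label{cross}
\norm{g_i'\xi'_j-g_j''\xi''_i}\le10\zeta .
\end{equation}

\emph{Step 2: joining the halves.} Let $R_i'$ and $R_j''$ be the operators of Lemma \ref{inverse} for $(g_i'),W'$ and for $(g_j''),W''$. Consider
\[
\gamma=\EE_jR_j''\xi'_j=\EE_{i,j}R_i'R_j''g_i'\xi'_j,\qquad\tilde\gamma=\EE_iR_i'\xi''_i=\EE_{i,j}R_i'R_j''g_j''\xi''_i .
\]
By \eqref{cross}, $\norm{\gamma-\tilde\gamma}\le40\zeta$. Again by \eqref{cross}, $g_i'\gamma=\EE_jR_j''g_i'\xi'_j$ is within $20\zeta$ of $\EE_jR_j''g_j''\xi''_i=\xi''_i$. Hence $\norm{g_i'g_j''\gamma-\mu_{ij}}\le25\zeta$.

All atoms of $\gamma$ are compatible on $v'$, and all atoms of $\tilde\gamma$ are compatible on $v''$. So the incompatible part of $\gamma$ has norm at most $40\zeta$. Removing it leaves a measure $\gamma_1$ on $\Sigma^I\times\Sigma\times(W'\times W'')$ with
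\[
\norm{g_i'g_j''\gamma_1-\mu_{ij}}\le65\zeta .
\]

\emph{Step 3: restoring sparsity.} We have $|W'\times W''|\le n^4$, and $g_{v,(i,l)}\gamma_1$ is an image of $g_i'g_i''\gamma_1$. Lemma \ref{inverse} for the node $v$ gives $[\gamma_1]\le2(65\zeta+\eta)\le132\zeta$. Thus $\nu_{v,e}=\gamma_1^\circ$ has at most $132\zeta n$ atoms, and
\begin{equation}\label{pair}
\norm{g_i'g_j''\nu_{v,e}-\mu_{ij}}\le197\zeta\le200^t\eta .
\end{equation}
Taking $j=i$ and applying $h_l$ proves \eqref{ind}.

At the root, let $\nu_I$ be the image of $\nu_{v,e}$ on $\Sigma^\kappa$. By compatibility, the first component of each atom is the restriction of its word to $I$. The assertion now follows from \eqref{pair}.
\end{proof}

A set $Z\subset\Sigma^\kappa$ is called \emph{local} if it is the solution set of a system of constraints, each involving at most three letters.

\begin{theorem}\label{nsp}
Let $Z\subset\Sigma^\kappa$ be local, and let $u$ be a position such that, on $Z$, the letter $z_u$ is a function of the first half of the word. Let $\nu$ be a measure on $Z$ with
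\[
g\nu=0\quad\text{for all }g\in\cP,\qquad[f\nu]\le\eta\le1\quad\text{for all }f\in\cF .
\]
Then $\norm{z_u\nu}\le\kappa^{12}\eta$.
\end{theorem}

\begin{proof}
Put $\zeta=\kappa^8\eta$ and take the measures $\nu_I$ of Proposition \ref{lift}. Lemma \ref{inverse} for the root gives $\norm{\nu_I-\nu_{I'}}\le4\zeta$ for all $I,I'$. Consider the part of $\nu_I$ on words that violate a constraint with positions in $I$. Since $\nu$ has no atoms there, all images of this part under the root maps have norm at most $\zeta$. By Lemma \ref{inverse}, the part itself has norm at most $2\zeta$.

Fix $I_0\ni u$ and let $\nu^*$ be the restriction of $\nu_{I_0}$ to $Z$. We have shown that
\[
\norm{\nu_{I_0}-\nu^*}\le6\binom\kappa3\zeta\le\kappa^3\zeta .
\]
For $g\in\cP$ we have $g\nu=0$, and therefore $\norm{g\nu^*}\le(\kappa^3+1)\zeta$. By Lemma \ref{inverse}, the image of $\nu^*$ on the first half of the word has norm at most $2(\kappa^3+1)\zeta$. The same bound holds for its further image $z_u\nu^*$. Hence $\norm{z_u\nu}\le3(\kappa^3+1)\zeta\le\kappa^{12}\eta$.
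\end{proof}

\section{Rates that no polynomial method attains}\label{sec:hard}

We use two hypotheses, one for each theorem of this section. Both concern worst case complexity only.

(H1) For every $M$ there is $r$ such that the following holds for all large $n$. There are $r$ lists of $n$ vectors in $\mathbb F_2^{3r\lceil\log_2n\rceil}$ such that the $n^r$ sums of one vector from each list are distinct, and no circuit with $n^M$ gates recovers the positions of the summands from their sum.

(H2) Some polynomial time function is injective on a polynomial time decidable set, and cannot be inverted there by circuits of size $\exp((\log\ell)^{O(1)})$, where $\ell$ is the input length.

Hypothesis (H1) is a weak form of the $r$-XOR conjecture with preprocessing, see \cite{DKK,GGHPV}. Random lists have distinct sums with high probability, and the best known circuits for them have size $n^{\Omega(r)}$. Hypothesis (H2) holds unless products of two primes can be factored by circuits of quasi-polynomial size.

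By an \emph{instance} we mean a local set $Z$ of words of some length $\kappa_0$, with a set of \emph{public} letters that determine the word, and with a distinguished letter $b(z)\in\{0,1\}$. Its \emph{complexity} is the least size of a circuit that computes $b(z)$ from the public letters, for all $z\in Z$.

Under (H1), for every $M$ there is $\kappa_0$ such that for all large $n$ some instance of length $\kappa_0$ over at most $2n$ symbols has complexity greater than $n^M$. Its letters are the $r$ positions, the partial sums cut into $3r$ pieces each, and the hardest bit of the positions. The pieces of the full sum are public. Under (H2), for every $M$ and infinitely many $\ell$, some binary instance of length $\ell^{O(1)}$ has complexity greater than $\exp(\log^M\ell)$. Here the letters are the values at all gates of a circuit that tests the input and evaluates the function. The output is public, and $b$ is the hardest input bit.

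\subsection{Finite dimensional blocks}

Fix an instance and a number $J\ge1$ of levels. With a large absolute constant $C_0$, put
\[
s=\exp\big(C_0J(J+\log\kappa_0)^3\big),\qquad\rho=s^{-1/q}.
\]
Let $n\ge s$ be an integer such that the alphabet has at most $n^8$ symbols, and put $n_j=n^{6^{j-1}}$.

We define maps on $Z$ level by level. Level $0$ consists of $b$. Let $1\le j\le J$, and let $f$ be a map of a level below $j$. Append to each word the intermediate values of a computation of $f$, and finally $f(z)$ itself as one letter. This is possible in an alphabet of size $n_j^8$, since $n_j^8=n_{j-1}^{48}$ for $j\ge2$. Each new letter is a function of two earlier ones, so the extended set is local and is in bijection with $Z$. Reorder and pad with constant letters, so that the length is a power of two $\kappa_j\ge4$ and the first half consists of the public letters and constants. Section \ref{sec:tables}, with $n_j$ in place of $n$, now provides families $\cF$ and $\cP$. As $f$ varies, the members of $\cF$ are the \emph{maps of level $j$}, and those of $\cP$ are the \emph{public maps of level $j$}.

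Since each map takes $O(\kappa_j)$ steps, we can arrange $\kappa_j\le C^j\kappa_0$. By \eqref{count}, if $C_0$ is large enough, then $s$ bounds the total number of maps, public or not, as well as the numbers $\kappa_j^{12}$ and the lower bounds on $n_j$ required in Section \ref{sec:tables}.

Choose disjoint index sets $I_0=\{k_0\},I_1,\dots,I_J\subset\NN$. For $j\ge1$, the set $I_j$ has one index for every pair consisting of a map of level $j$ and one of its $n_j^{48}$ possible values. Then $|I_0\cup\dots\cup I_j|\le n_j^{49}$. For a measure $\nu$ on $Z$, let $x(\nu)$ have the entry $\rho\,(b\nu)(1)$ at $k_0$, and let it list on $I_j$ the measures $\rho f\nu$ for all maps $f$ of level $j$. We write $x(z)$ if $\nu$ is the unit mass at $z$. This vector has at most $s$ nonzero entries, all equal to $\rho$, so $x(z)\in\cB$ by \eqref{scaling}.

Let $V_j$ be the space of restrictions of $x(\nu)$ to $I_0\cup\dots\cup I_j$, where $\nu$ ranges over the measures annihilated by all public maps of level $j$. Let $\Pi_j$ be the restriction to these indices followed by the Euclidean projection onto $V_j^\perp$. A \emph{block} is a map of the form
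\begin{equation}\label{block}
h\mapsto(\delta h,\ \lambda_1\Pi_1h,\ \dots,\ \lambda_J\Pi_Jh),\qquad h\in\R^{I_0\cup\dots\cup I_J},
\end{equation}
with $\delta,\lambda_j>0$ and with the Euclidean norm on the range.

The first lemma says that each level stabilizes all the levels below it.

\begin{lemma}\label{stable}
Let $2/\rho\le G\le\min_{k\in I_j}n_j\phi_k(1/n_j)$. If $h\in\cB$ and $\norm{\Pi_jh}_2\le n_j^{-26}$, then
\[
\sum_{k\in I_0\cup\dots\cup I_{j-1}}|h_k|\le3s^2/G .
\]
\end{lemma}

\begin{proof}
On $I_0\cup\dots\cup I_j$ we have $h=x(\nu)+\Pi_jh$, where $\nu$ is annihilated by the public maps of level $j$. Moreover, $\norm{\Pi_jh}_1\le n_j^{49/2-26}\le1/n_j\le1/G$. By concavity and monotonicity, $\min\{|h_k|,1/n_j\}\le\phi_k(|h_k|)/G$ for $k\in I_j$. So every map $f$ of level $j$ satisfies
\[
\rho[f\nu]\le[\rho f\nu]\le2/G .
\]
Apply Theorem \ref{nsp} with $\eta=2/(\rho G)$ to each of the extended sets. It gives $\rho\norm{f\nu}\le2s/G$ for each of the at most $s$ maps $f$ of lower level. Summing and adding $\norm{\Pi_jh}_1$ proves the claim.
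\end{proof}

The second lemma says that admissible data can be produced from the public letters alone.

\begin{lemma}\label{reduction}
Let the block \eqref{block} be an orthogonal direct summand of an operator $A$. If a method of size $S$ has error less than $\rho k_0^{-\sigma}/2$ at the noise level $\delta$, then the instance has complexity at most $(S+n_J)^{C_1}$, where $C_1$ is absolute.
\end{lemma}

\begin{proof}
Put $y(z)=(0,\lambda_1\Pi_1x(z),\dots,\lambda_J\Pi_Jx(z))$. Then $\norm{y(z)}\le1$ and $\norm{Ax(z)-y(z)}\le\delta$. Let $P(z)\in\{0,1\}^L$ list the indicator vectors of the values of all public maps at $z$, so that $L\le n_J^9$. By the definition of $V_j$, the relation $\sum_z\nu(z)P(z)=0$ implies $\sum_z\nu(z)y(z)=0$. Thus there are $c_i\in\R^L$ with
\[
\langle y(z),\psi_i\rangle=\langle c_i,P(z)\rangle\qquad\text{for all }z\in Z.
\]
By Cramer's rule for a maximal nonsingular submatrix of $(P(z))_{z\in Z}$, the entries of $c_i$ can be chosen of modulus at most $L!$. We store them with $S+O(\log L)$ binary places.

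Each public map is evaluated from the public letters by at most $\kappa_j$ look-ups in tables of size $n_j^{16}$. So a circuit of size polynomial in $S+n_J$ produces an admissible input of the method for $x^\dagger=x(z)$. The $k_0$-th coefficient of the output differs from $\rho b(z)$ by less than $\rho/2$, and one comparison gives $b(z)$.
\end{proof}

Finally, we put infinitely many blocks together.

\begin{lemma}\label{glue}
Let $a\in(0,1)$. Let $A_m$, $m\in\NN$, be blocks on disjoint index sets such that, for all $h\in\cB$ supported on the index set of $A_m$,
\begin{equation}\label{twosided}
\norm{A_mh}\le2^{-m}\norm{h}_X,\qquad\norm{h}_X\le2^{-m}\norm{A_mh}^a .
\end{equation}
Let $A$ be the orthogonal sum of the $A_m$ and of the multiplication by $k^{-\sigma/a}$ on the remaining indices. Then $A$ is a compact injective operator with $E(\delta)=O(\delta^a)$.
\end{lemma}

\begin{proof}
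Injectivity is clear. The first inequality extends to all $h$ by scaling, and it gives $\norm{A}\le1$ and compactness. Let $h\in\cB$. By H\"older's inequality, its part on the remaining indices has $X$-norm at most $\norm{Ah}^a\norm{h}_2^{1-a}\le\norm{Ah}^a$. Summing over the blocks yields $\norm{h}_X\le2\norm{Ah}^a$. If $x,x'\in\cB$ are consistent with the same data, this applies to $h=2^{-1/q}(x-x')$ and gives $\norm{x-x'}_X=O(\delta^a)$.
\end{proof}

\subsection{Loss of the optimal order}

\begin{theorem}\label{order}
Assume (S) and (H1), and let $a\in(0,1)$. Then there is a compact injective operator for which the minimizers of \eqref{tikh} have worst case error $O(\delta^a)$, while no polynomial method has error $O(\delta^a)$.
\end{theorem}

\begin{proof}
Put $c=\min\{1/50,\sigma(1/a-1)/52\}$. We construct the $m$-th block with $J=1$. Let $M=2C_1m(\sigma+1)/(ac)$ and take $\kappa_0$ from (H1). This fixes $s$ and $\rho$. Choose $K\ge2$ with
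\begin{equation}\label{K}
(2/K)^{1-a}\,m/\rho\le2^{-m}.
\end{equation}
By (S), there are arbitrarily large $N$ such that $n=\lceil N^c\rceil$ satisfies
\[
n\phi_k(1/n)\ge G:=\max\{2/\rho,\,3s^2K\}\qquad\text{for }N<k\le2N .
\]
Take such an $N$, as large as needed below, and an instance of complexity greater than $n^M$. Since $n^{49}\le N$, we can place $I_1$ in $(N,2N]$. Put
\[
k_0=\lfloor K^{-1/\sigma}N\rfloor,\qquad\omega=k_0^{-\sigma},\qquad\delta_m=(\rho\omega/m)^{1/a},\qquad\lambda_1=n^{26}(2^m\omega)^{1/a},
\]
and let $A_m$ be the block \eqref{block} with $\delta=\delta_m$. For large $N$ it lies beyond all earlier blocks, and $KN^{-\sigma}\le\omega\le2KN^{-\sigma}$.

The norm of $A_m$ on $X$ is at most $(\delta_m+\lambda_1)(2N)^\sigma=O(N^{26c+\sigma-\sigma/a})$, which tends to zero. This is the first half of \eqref{twosided}. For the second, let $h\in\cB$ be supported on the block and put $r=\norm{A_mh}$. Then
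\[
\norm{h}_X\le\omega\norm{h}_2\le\omega\min\{1,r/\delta_m\}.
\]
If $r^a\ge2^m\omega$, we are done. Otherwise $\norm{\Pi_1h}_2\le n^{-26}$, and Lemma \ref{stable} gives $|h_{k_0}|\le1/K$. Hence $\norm{h}_X\le\omega/K+N^{-\sigma}\le2\omega/K$. By \eqref{K},
\[
\norm{h}_X\le(2\omega/K)^{1-a}(\omega r/\delta_m)^a=(2/K)^{1-a}(m/\rho)\,r^a\le2^{-m}r^a .
\]

Let $A$ be the operator of Lemma \ref{glue}. The claim on the minimizers follows from Corollary \ref{tikhopt}. For large $N$ we have $1/\delta_m\le N^{(\sigma+1)/a}\le n^{(\sigma+1)/(ac)}$, so that $S\le\delta_m^{-m}$ implies $(S+n)^{C_1}\le n^M$. By Lemma \ref{reduction}, every method of size at most $\delta_m^{-m}$ has error at least
\[
\rho\omega/2=(m/2)\,\delta_m^a
\]
at the noise level $\delta_m$. This applies to any polynomial method for all large $m$.
\end{proof}

\begin{remark}\label{logpowers}
For $p_k=1-(\log(k+2))^{-\beta}$ with $\beta>0$, one has $\ell^{p_k}=\ell^1$ exactly when $\beta\ge1$. For $\beta<1$, Theorem \ref{order} also holds with (H2) in place of (H1). In the proof, take a hard instance of length $\ell^{O(1)}$ and $N=\lceil\exp((\log\ell)^{4/(1-\beta)})\rceil$. Then $s$, $1/\rho$, $K$ and $G$ can be taken of size $\exp(O(\log^3\ell))=N^{o(1)}$, whereas $n\phi_k(1/n)\ge\exp(\Omega(\log^4\ell))$ on $(N,2N]$. The circuit of Lemma \ref{reduction} has quasi-polynomial size in $\ell$, and the other estimates are unchanged.
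\end{remark}

\subsection{Loss of all H\"older rates}

We now use many levels. They keep the problem H\"older stable over a very long range of noise levels, throughout which one large coefficient remains hard to compute.

\begin{theorem}\label{holder}
Let $p<1$, and suppose that $\phi_k(t)\ge t^p$ for $t\in[0,1]$ and all large $k$. Assume (H2). Then there are $a=a(p,\sigma)>0$ and a compact injective operator with the following properties.
\begin{enumerate}[i)]
\item The minimizers of \eqref{tikh} have worst case error $O(\delta^a)$.
\item No polynomial method has error $O(\delta^{a'})$ for any $a'>0$.
\end{enumerate}
Suppose moreover that, for some $\gamma\in(0,1)$, inverting the function in (H2) requires circuits of size $2^{\ell^\gamma}$ for infinitely many $\ell$. Then the operator can be chosen so that every polynomial method has error at least
\[
\exp\big(-C(\log\log(1/\delta))^5\big)
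\]
along a sequence of noise levels tending to zero.
\end{theorem}

\begin{proof}
Put
\[
\beta=\min\{(1-p)/2,\sigma\},\qquad\Lambda=98\sigma+26,\qquad a=\beta/(12\Lambda).
\]
For the $m$-th block take a large $\ell$, a hard instance of length $\ell^{O(1)}$, and a number $J\le\log\ell$ of levels to be chosen below. Let $n=\lceil\exp(\log^5\ell)\rceil$. Then $\log s=O(\log^4\ell)$, so $s$ and $1/\rho$ are $n^{o(1)}$ as $\ell\to\infty$. Put
\[
k_0=n,\qquad N_j=n_j^{49},\qquad I_j\subset(N_j,2N_j],\qquad\lambda_j=N_j^{-2\sigma},\qquad r_j=n_j^{-\Lambda}.
\]
Thus $r_j=\lambda_jn_j^{-26}$ and $r_{j+1}=r_j^6$, where the latter also defines $r_{J+1}$. Let $A_m$ be the block \eqref{block} with $\delta=\delta_m:=r_J$.

Since $\Pi_j$ involves only indices up to $2N_j$, the norm of $A_m$ on $X$ is at most
\[
\delta_m(2N_J)^\sigma+\sum_j\lambda_j(2N_j)^\sigma ,
\]
which is below $2^{-m}$ for large $\ell$. Now let $h\in\cB$ be supported on the block and put $r=\norm{A_mh}\le1$. If $r\le r_j$ with $j\le J$, then Lemma \ref{stable} applies with $G=n_j^{1-p}$. The levels from $j$ on contribute at most $N_j^{-\sigma}$ to the norm, so for large $\ell$
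\[
\norm{h}_X\le3s^2n_j^{p-1}+N_j^{-\sigma}\le2n_j^{-\beta}=2r_{j+1}^{2a}.
\]
This shows $\norm{h}_X\le2r^{2a}$ when $r_{J+1}\le r\le r_1$. The same bound holds for $r>r_1$, because $\norm{h}_X\le n^{-\sigma}\le r_1^{2a}$. It also holds for $r<r_{J+1}$, because then $\norm{h}_X\le r/\delta_m\le r^{5/6}$. Taking the geometric mean with the bound $n^{-\sigma}$ gives
\[
\norm{h}_X\le(2n^{-\sigma})^{1/2}r^a\le2^{-m}r^a
\]
for large $\ell$. So \eqref{twosided} holds, and for large $\ell$ the block lies beyond all earlier ones. Lemma \ref{glue} and Corollary \ref{tikhopt} give an operator with property i).

Consider a method of size at most $\delta_m^{-m}$ whose error at the level $\delta_m$ is less than $n^{-2\sigma}$. Since $n^{-2\sigma}\le\rho k_0^{-\sigma}/2$, Lemma \ref{reduction} bounds the complexity of the instance by
\begin{equation}\label{size}
\exp\big(C\,m\,6^J\log^5\ell\big),
\end{equation}
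where $C$ depends only on $\sigma$.

Under (H2) take $J=m$. For suitable large $\ell$ the complexity exceeds \eqref{size}. So the error is at least $n^{-2\sigma}\ge\delta_m^{6^{1-m}}$, which proves ii).

Under the stronger assumption take $J=\lfloor\frac\gamma2\log_6\ell\rfloor$. The hardest input bit has complexity at least $2^{\ell^\gamma}/\ell$, which again exceeds \eqref{size}. Now $\log\log(1/\delta_m)\ge(J-1)\log6$, and this is at least a constant multiple of $\log\ell$. The lower bound $n^{-2\sigma}$ therefore has the stated form.
\end{proof}

\begin{remark}
The last bound is sharp up to the power of $\log\log(1/\delta)$. For $\delta'\ge\delta$, truncating and rounding towards zero gives a $\delta'$-net of $\cB$ with $\exp((1/\delta')^{O(1)})$ points. A net point of nearly least residual has error $O(E(\delta'))$ by Lemma \ref{twopoint}. Searching the net is polynomial in $1/\delta$ if $\delta'$ is a small negative power of $\log(1/\delta)$. So H\"older stability always leaves a computable logarithmic rate.
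\end{remark}

For variable exponents, Proposition \ref{convex}, Lemma \ref{nakano}, Remark \ref{examples} and Theorems \ref{monotone}, \ref{order} and \ref{holder} combine as follows.

\begin{corollary}
Let $\phi_k(t)=t^{p_k}$, where $(p_k)\subset(0,1]$ is monotone and $\inf_kp_k>0$.
\begin{enumerate}[i)]
\item Assume (H1). Every operator admits an order optimal polynomial method if and only if $\ell^{p_k}=\ell^1$. In this case the scheme \eqref{iter} with $\eps_k=k^{-2}$ is order optimal after polynomially many steps.
\item Assume (H2). Every operator whose optimal error decays at a H\"older rate admits a polynomial method with a H\"older rate if and only if $p_k\to1$. In this case $E(\delta)=O(\delta^a)$ implies that a polynomial method has error $\delta^{a-o(1)}$.
\end{enumerate}
In both parts the hypothesis is needed only for the necessity of the condition.
\end{corollary}

\begin{remark}
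Some hypothesis cannot be avoided. For powers, finding a rational vector in $\R^N$ with bounded penalty and residual $O(\delta)$ is an NP search problem once the operator and the exponents are rounded. If NP had circuits of polynomial size, Lemma \ref{twopoint} would give an order optimal polynomial method for every operator.
\end{remark}

\section{Conclusions}

Under the stated hypotheses, the scale of flexible exponents has two sharp borders. The optimal order is computable for all operators exactly when $\ell^{p_k}=\ell^1$, and H\"older rates are preserved exactly when $p_k\to1$. This gives a rule for choosing the penalty when nothing special is known about the operator. Any finite number of exponents may be small, provided that $1-p_k=O(1/\log k)$ and the smoothing is flexible as well. The monotone scheme is then as accurate in the worst case as the global minimizers, up to a constant. Beyond that range, no algorithm and no amount of training can provide the same guarantee without further assumptions on the operator.

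The operators of Section \ref{sec:hard} are designed to be difficult. It remains open on which side specific problems, such as the control of the heat equation in \cite{GLR}, fall. We also do not know the largest possible exponent $a$ in Theorem \ref{holder}, or whether (H2) suffices for Theorem \ref{order} in full.

\end{document}
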